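# The Hessian of the Lagrangian Is Not Enough: Dimension-Free Lower Bounds for Deterministic Nonlinear Programming Methods

Claude

*Autonomous unpublished manuscript*

Sequential quadratic programming (SQP) and interior methods see the curvature of the constraints through one matrix at a time, the Hessian of the Lagrangian at a multiplier estimate. We show that this restriction changes the worst-case complexity of nonlinear programming. The problems considered have Lipschitz gradients and Hessians, satisfy a uniform Mangasarian–Fromovitz condition, and have an exact penalty function that is bounded below. The numbers of variables and constraints may grow polynomially with $1/\epsilon$. When all constraint Hessians are available, $O(\epsilon^{-3/2})$ evaluations yield an $\epsilon$-KKT point. We prove that every deterministic method limited to Hessians of the Lagrangian needs $\Omega(\epsilon^{-8/5})$ evaluations if constraints are measured in the maximum norm, and $\Omega(\epsilon^{-7/4})$ if they are measured in the $\ell_1$ norm. In the latter case, if feasibility and complementarity are required to accuracy $\epsilon^2$, the complexity is $\Theta(\epsilon^{-2})$, a rate attained without any second derivatives.

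KEY WORDS: Constrained optimization, sequential quadratic programming, multiplier estimates, exact penalty functions, lower complexity bounds

## 1 INTRODUCTION

*Notation.* The components of a vector $x$ are written $x^j$. The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $t_+=\max\{t,0\}$. Constraint values are measured in the norm $\|\cdot\|_p$, where $p=1$ or $p=\infty$, and multipliers in the dual norm $\|\cdot\|_*$. The letter $C$ denotes a positive absolute constant whose value may change from line to line.

We are concerned with the nonlinear program

$$
\begin{aligned}
\min_{x\in X}\quad & f_0(x)\\
\text{s.t.}\quad & f_j(x)=0,\quad j=1,\dots,m_e,\\
& g_j(x)\le 0,\quad j=1,\dots,m_i,
\end{aligned}\tag{P}
$$

where $X\subseteq\mathbb R^n$ is a closed box, possibly unbounded, containing the origin. Let $m=m_e+m_i$, and let $F:\mathbb R^n\to\mathbb R^m$ collect the constraint functions.

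In the feasible SQP algorithm of Lawrence and Tits [10], which builds on the exact penalty scheme of Mayne and Polak [11], multipliers play two roles. They determine how large the penalty parameter must be, and they determine which combination of the constraint Hessians belongs in the quadratic model. For the first purpose a bound on the multipliers is enough. For the second, the multipliers themselves must be estimated. In [10] both matters are handled under a linear independence assumption, and the conclusions are asymptotic.

It is natural to ask how fast such a method can be from a remote starting point. Without constraints, second derivatives reduce the cost of reaching an $\epsilon$-stationary point from $O(\epsilon^{-2})$ to $O(\epsilon^{-3/2})$ evaluations [14], and the latter rate is optimal [2]. The same rate is known for linear constraints [8], and for equality constraints whose Jacobian has a uniformly bounded pseudoinverse [1, 7]. It is also known for nonsmooth composite functions, such as exact penalty functions, when each component has its own Taylor model [5, 12]. That approach needs all $m$ constraint Hessians. For nonconvex inequality constraints, Hinder and Ye [9] analyze an interior method based on the Hessian of the Lagrangian and obtain the exponent $7/4$, for a scaled Fritz John condition.

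Suppose, then, that the penalty parameter is no obstacle, in that the multipliers obey a known uniform bound. Can a method based on the Hessian of the Lagrangian attain the rate $\epsilon^{-3/2}$? We show that no deterministic method can, if the bound is to be independent of $n$ and $m$. This holds however the multipliers are estimated, however much work is spent on subproblems, and whether or not the iterates are feasible. The table gives the number of evaluations needed under Assumptions 1–3 below, with stationarity tolerance $\epsilon$ and with feasibility and complementarity tolerance $\tau$.

| Second derivatives used | $p=\infty,\ \tau=\epsilon$ | $p=1,\ \tau=\epsilon$ | $p=1,\ \tau=\epsilon^2$ |
|---|---|---|---|
| none | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-2})$ |
| Hessian of the Lagrangian | $\Omega(\epsilon^{-8/5})$ | $\Omega(\epsilon^{-7/4})$ | $\Theta(\epsilon^{-2})$ |
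| all Hessians | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-3/2})$ | $O(\epsilon^{-5/3})$ |

The middle row is our contribution. The last column corresponds to the customary stopping test on the length of the SQP step. In all of our examples the constraints are quadratic.

The proofs use the resisting oracle of Nemirovski and Yudin [13] and chain functions in the manner of Carmon, Duchi, Hinder and Sidford [2]. Slowing a nonconvex chain by means of a convex one is an idea from lower bounds for gradient methods [3], where the sharp exponent is now known to be $7/4$ (see the discussion in [16]). Adversarial choices in the multiplier space appear in [15]. The recent paper [17] shows that constraints obstruct the acceleration of gradient methods equipped with a projection oracle.

Our setting raises two further difficulties. The method receives entire Hessian matrices. Moreover, the tolerance $\tau=\epsilon$ lets it disregard any single link of the chain. In Section 3 we therefore build links that transmit a force for every choice of the multipliers, and we use complementarity only to show that the method cannot disregard many links at once.

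Section 2 defines the problems and methods and records the upper bounds. The lower bounds for $\tau\ge\epsilon$ are proved in Section 3, and the bound for $\tau=\epsilon^2$ in Section 4. Section 5 states what remains open.

## 2 ALGORITHMS

Let $\mathcal K=\{0\}^{m_e}\times\mathbb R_-^{m_i}$ and $\mathcal K^\circ=\mathbb R^{m_e}\times\mathbb R_+^{m_i}$. Define

$$
\theta(x)=\operatorname{dist}_p(F(x),\mathcal K),\qquad \phi=f_0+2\theta,\qquad L(x,\lambda)=f_0(x)+\langle\lambda,F(x)\rangle .
$$

For $p=1$, on the set where $F\le0$, the function $\phi$ is the Mayne–Polak objective with penalty parameter $2$. We write $\mathcal P_p$ for the class of problems, of all dimensions, that satisfy the following three assumptions.

**Assumption 1.** The function $f_0$, and every function $\langle\lambda,F\rangle$ with $\|\lambda\|_*\le1$, has a 1-Lipschitz gradient and a 1-Lipschitz Hessian.

**Assumption 2.** For every $x\in X$ and $\zeta\in\mathbb R^m$ there is a $d$ such that

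$$
x+d\in X,\qquad \zeta+F'(x)d\in\mathcal K,\qquad \max\{\|d\|,\langle\nabla f_0(x),d\rangle\}\le\|\zeta\|_p .
$$

**Assumption 3.** $\phi(0)-\inf_X\phi\le1$.

For $p=\infty$, Assumption 1 simply says that each problem function has a 1-Lipschitz gradient and Hessian. Assumption 2 is a uniform Mangasarian–Fromovitz condition. It bounds the multipliers.

**PROPOSITION 2.1.** *Suppose Assumption 2 holds. If $x\in X$, $\lambda\in\mathcal K^\circ$, and $\nu$ is normal to $X$ at $x$, then $\|\lambda\|_*\le1+\|\nabla_xL(x,\lambda)+\nu\|$.*

*Proof.* Choose $\zeta$ with $\|\zeta\|_p=1$ and $\langle\lambda,\zeta\rangle=\|\lambda\|_*$, and take $d$ from Assumption 2. Then $\langle\lambda,F'(x)d\rangle\le-\|\lambda\|_*$ and $\langle\nu,d\rangle\le0$. Hence $\langle\nabla_xL+\nu,d\rangle\le1-\|\lambda\|_*$, and $\|d\|\le1$. □

A point $x\in X$ is an *$(\epsilon,\tau)$-KKT point* if there are $\lambda\in\mathcal K^\circ$ and $\nu\in\mathbb R^n$ such that

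$$
\begin{gathered}
\|\nabla_xL(x,\lambda)+\nu\|\le\epsilon,\qquad \theta(x)\le\tau,\\
\sum_{j=1}^{m_i}\lambda^{m_e+j}|g_j(x)|\le\tau,\qquad \sup_{x'\in X}\langle\nu,x'-x\rangle\le\tau .
\end{gathered}\tag{1}
$$

When $\tau=\epsilon$ we speak of an $\epsilon$-KKT point.

The choice $\tau=\epsilon^2$ arises as follows. Suppose the usual SQP subproblem at $x$, with a matrix of norm at most $1$, has a solution $d$ with $\|d\|\le\epsilon\le1/4$ and multiplier $\lambda$. The stationarity residual at $x+d$ is at most $(2+\|\lambda\|_*)\epsilon$, so $\|\lambda\|_*\le2$ by Proposition 2.1. The linearization error in $F$ is at most $\epsilon^2/2$. Thus $x+d$ is a $(4\epsilon,\epsilon^2)$-KKT point.

A *Lagrangian method* is a deterministic algorithm that knows $n,m_e,m_i,X$ and the tolerances, and learns everything else from oracle calls. In each call it selects any pair $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$ and receives

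$$
f_0(x),\quad\nabla f_0(x),\quad\nabla^2f_0(x),\quad F(x),\quad F'(x),\quad\sum_{j=1}^m\lambda^j\nabla^2F^j(x).
$$

Computation between calls is free. The method finally returns a point, and need not supply multipliers for it. This covers the usual deterministic SQP, interior and augmented Lagrangian methods, with or without second-order corrections.

Let $\mathcal N_p(\epsilon,\tau)$ be the least number of calls within which some Lagrangian method returns an $(\epsilon,\tau)$-KKT point of every problem in $\mathcal P_p$.

For comparison we state a Taylor model method of order $k$. It is a variant of known methods [4, 5, 6, 12], included so that the upper and lower bounds refer to the same class and criterion. For $k=1$ it is a Lagrangian method. For $k=2$ it uses all constraint Hessians.

**Algorithm 1.**

*Parameters.* $k\in\{1,2\}$, $\epsilon\in(0,1)$, $\tau>0$, $\Delta=\min\{(\epsilon/6)^{1/k},\tau^{1/(k+1)}\}$.

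*Step 0: Initialization.* Set $x=0$.

*Step 1: Model step.* Let $\hat f_0(d)$ and $\hat F(d)$ be the Taylor polynomials of order $k$ at $x$. Compute a global minimizer $d$ of

$$
\hat f_0(d)+2\operatorname{dist}_p(\hat F(d),\mathcal K)+\tfrac{\epsilon}{2}\|d\|\quad\text{subject to}\quad x+d\in X,\ \ \|d\|\le\Delta .
$$

*Step 2: Update.* Set $x\leftarrow x+d$. If $\|d\|<\Delta$, stop. Otherwise return to Step 1. □

**PROPOSITION 2.2.** *On $\mathcal P_p$, Algorithm 1 stops at an $(\epsilon,\tau)$-KKT point after at most $1+4/(\epsilon\Delta)$ iterations.*

*Proof.* The model of $\phi$ has error at most $\frac32\Delta^{k+1}\le\epsilon\Delta/4$. Comparison with $d=0$ shows that every step of length $\Delta$ reduces $\phi$ by at least $\epsilon\Delta/4$. This gives the iteration bound.

At the last step the trust region is inactive. So there are $\lambda\in2\,\partial\operatorname{dist}_p(\cdot,\mathcal K)(\hat F(d))\subseteq\mathcal K^\circ$ and a normal $\nu$ to $X$ at $x+d$ for which the stationarity residual of the model is at most $\epsilon/2$. The true residual at $x+d$ is at most $\epsilon/2+3\Delta^k\le\epsilon$. Proposition 2.1 then gives $\|\lambda\|_*<2$.

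Subgradients of the distance function outside $\mathcal K$ have norm one. Hence $\hat F(d)\in\mathcal K$, and $\lambda$ is complementary to $\hat F(d)$. Since $\|F(x+d)-\hat F(d)\|_p\le\tau/2$, the remaining conditions in (1) follow. □

## 3 COMPLEXITY ANALYSIS

The hard problems consist of $S$ stages, each with an input variable $a_i$ and an output variable $z_i$. Once $z_{i-1}$ is large, the objective pushes $a_i$ upward. The constraints pass this force on to $z_i$ through a long sequence of hidden variables. We construct the objective first.

Fix a nondecreasing $C^\infty$ function $\chi_0$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi=\chi_0^3$ and $r(t)=\int_0^t\chi$. Then

$$
(t-1)_+\le r(t)\le t_+,\qquad \chi^{4/3}\le Cr. \tag{2}
$$

The last inequality follows by integrating $(\chi^{4/3})'=4\chi_0'\chi$. Define

$$
\begin{aligned}
\alpha(a)&=r(a+3)-r(a-6), &\qquad \omega(z)&=\chi(z-2),\\
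\psi(z)&=r(z-1)-r(z-3), & \rho(t)&=t-r(t-1).
\end{aligned}
$$

All four functions are nondecreasing. We have $0\le\alpha\le9$, with $\alpha'=1$ on $[-2,6]$, and $0\le\psi\le2$, with $\psi'=1$ on $[2,3]$. Also $\rho\le2$ and $0\le\rho'\le1$, with $\rho'=1$ on $[0,1]$ and $\rho'=0$ on $[2,\infty)$.

Let $M=1+9\max\chi'$ and $z_0=3$. For an integer $S$, a number $K\in[1,S]$ and $a,z\in\mathbb R^S$, put

$$
D_i=a_i-z_i,\qquad \sigma_i=a_i-5-r(z_i-3),\qquad R=\sum_{i=1}^S r(\sigma_i),
$$

$$
\Psi(a,z)=\sum_{i=1}^S\Big[r(-a_i-1)-\omega(z_{i-1})\alpha(a_i)\big(1-\omega(z_i)\big)-M\psi(z_i)\Big]-K\rho(R/K).
$$

The last term maintains the force on $a_i$ when $a_i$ runs far ahead of $z_i$. It weakens only when the total excess $R$ is greater than $K$.

**LEMMA 3.1.** *There is an absolute constant $C_0\ge1$ with the following properties.*

*(i) The gradient and Hessian of $\Psi$ are $C_0$-Lipschitz, and $\Psi(0)-\inf\Psi\le C_0S$.*

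*(ii) Near a point at which $z_i,a_{i+1},z_{i+1},\dots,a_S,z_S$ all vanish, $\Psi$ does not depend on these variables.*

*(iii) Suppose $z_S=0$ and $\sum_i(\partial_{a_i}\Psi+\partial_{z_i}\Psi)^2<1$. Then, for $e\in\{2,4\}$,*

$$
\|D\|_e\ge K^{1/e},\qquad -\sum_iD_i\,\partial_{a_i}\Psi\le\|D\|_2+C_0K^{1-1/e}\|D\|_e .
$$

*Proof.* (i) Each bracketed term, and each $r(\sigma_i)$, involves at most three variables and has bounded second and third derivatives. Each variable occurs in a bounded number of terms. So the second and third derivatives of the first sum, and those of $R$, have norm at most $C$.

By (2), $\|\nabla R\|^2\le2\sum_i\chi(\sigma_i)^2\le CR$. All derivatives of $K\rho(R/K)$ vanish where $R\ge2K$. Elsewhere $\|\nabla R\|\le C\sqrt K$, and the chain rule bounds the second and third derivatives of this term by $C$. Finally, $\Psi(0)\le0$ and $\Psi\ge-(9+2M)S-2K$.

(ii) Near such a point, $\omega(z_l)$, $\psi(z_l)$ and $r(z_l-3)$ vanish for $l\ge i$. Likewise $r(-a_l-1)$ and $r(\sigma_l)$ vanish for $l>i$.

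(iii) Write $A_i=-\partial_{a_i}\Psi$, $Z_i=-\partial_{z_i}\Psi$ and $\bar\rho=\rho'(R/K)$. Then

$$
A_i=\chi(-a_i-1)+\omega(z_{i-1})\alpha'(a_i)\big(1-\omega(z_i)\big)+\bar\rho\,\chi(\sigma_i)\ge0. \tag{3}
$$

For $z_i\le3$ we have $Z_i\ge M\psi'(z_i)-9\omega'(z_i)$. This is nonnegative for $z_i<2$ and at least $1$ for $z_i\in[2,3]$. The hypothesis therefore excludes $z_i\in[2,3]$.

Call stage $i$ *open* if $z_i<2$ and *closed* if $z_i>3$. In an open stage $0\le A_i\le A_i+Z_i$, so

$$
\sum_{i\text{ open}}A_i^2<1. \tag{4}
$$

Stage $S$ is open. If $i$ is the first open stage, then $\omega(z_{i-1})=1$, and (3) becomes

$$
A_i=\chi(-a_i-1)+\alpha'(a_i)+\bar\rho\,\chi(a_i-5).
$$

The cases $a_i\le-2$, $-2\le a_i\le6$ and $a_i\ge6$ each give $A_i\ge\bar\rho$. Hence $\bar\rho<1$ by (4), and so $R>K$. By (2) we have $\sigma_l\le D_l-1$ for every $l$, whence $r(\sigma_l)\le(D_l-1)_+\le|D_l|^e$. This proves the first inequality.

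By (4), the open stages contribute at most $\|D\|_2$ to $\sum_iA_iD_i$. In a closed stage the second term of (3) vanishes, and the first is nonzero only if $D_i<0$. So the closed stages contribute at most $\bar\rho\sum_i\chi(\sigma_i)|D_i|$. If $\bar\rho\ne0$, then $R<2K$. Since $e/(e-1)\ge4/3$, (2) then gives $\sum_i\chi(\sigma_i)^{e/(e-1)}\le CK$. Hölder's inequality completes the proof. □

We next define the constraints. Given an integer $N\ge1$, give stage $i$ the variables $a_i,w_{i,1},\dots,w_{i,N},z_i$. List the variables of all stages, in this order, as $y^1,\dots,y^T$, where $T=S(N+2)$. The *links* of stage $i$ are the $N+1$ linear forms

$$
\frac{a_i}{\sqrt N}-w_{i,1},\quad w_{i,1}-w_{i,2},\quad\dots,\quad w_{i,N-1}-w_{i,N},\quad w_{i,N}-\frac{z_i}{\sqrt N}.
$$

Write $\beta_k$ for the link involving $y^{k-1}$ and $y^k$, and set $\beta_k=0$ if $y^k$ is one of the $a_i$. Then $\sum_k\beta_k^2\le4\|y\|^2$.

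Let $\kappa_i\in\mathbb R^T$ have entries $(1,N^{-1/2},\dots,N^{-1/2},1)$ in stage $i$ and zeros elsewhere. The $\kappa_i$ are orthogonal, $\|\kappa_i\|^2=3$, and every link vanishes on every $\kappa_i$.

From now on let $e=4$ if $p=\infty$ and $e=2$ if $p=1$. Set $\gamma=1/(2C_0)$. For $0<\epsilon\le\tau\le\gamma/4$, let

$$
\ell=\sqrt{2\epsilon/\gamma},\qquad S=\lfloor\ell^{-3}\rfloor,\qquad K=\frac{2\tau}{\gamma\ell^3}. \tag{5}
$$

Then $\ell\le1$ and $1\le S^{1/3}\le1/\ell\le K\le S$.

Let $v_1,\dots,v_T\in\mathbb R^{2T}$ be orthonormal. Let $\xi_1,\dots,\xi_T\in\mathbb R^b$ satisfy

$$
\|\xi_k\|_p\le1,\qquad \Big\|\sum_k\zeta^k\xi_k\Big\|_p\ge\tfrac12\|\zeta\|_{e/2}\quad\text{for all }\zeta\in\mathbb R^T. \tag{6}
$$

For $u\in\mathbb R^{2T}$ put $y^k=\langle v_k,u\rangle/\ell$ and

$$
q(u)=\frac{\ell^2}{16}\sum_{k=1}^T\beta_k^2\,\xi_k\in\mathbb R^b .
$$

The hard problem has variables $x=(u,s)$, no bounds, and $2b$ inequality constraints:

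$$
\begin{aligned}
p=\infty:&\qquad \min\ \gamma\ell^3\Psi(a,z)+s &&\text{s.t. } \pm q^j(u)-s\le0,\quad j=1,\dots,b,\\
p=1:&\qquad \min\ \gamma\ell^3\Psi(a,z)+\textstyle\sum_js^j &&\text{s.t. } \pm q^j(u)-s^j\le0,\quad j=1,\dots,b.
\end{aligned}\tag{7}
$$

**LEMMA 3.2.** *Problem (7) belongs to $\mathcal P_p$. There is an absolute constant $c_0>0$ such that, if (7) has an $(\epsilon,\tau)$-KKT point with $y^T=0$, then*

$$
N^{3-2/e}\,\ell\,K^{1-2/e}\ge c_0. \tag{8}
$$

*Proof.* Write a multiplier as $\lambda=(\lambda_+,\lambda_-)$ according to the sign in (7), and let $\mu=\lambda_+-\lambda_-$. If $\|\lambda\|_*\le1$, then $|\langle\mu,\xi_k\rangle|\le2$, so the constant Hessian of $\langle\mu,q\rangle$ has norm at most $1$. Together with Lemma 3.1(i), this gives Assumption 1.

For Assumption 2, increase each slack variable by the largest absolute value of $\zeta$ among the constraints in which it occurs. For Assumption 3, note that $\theta$ is at least the sum of the negative parts of the slack variables. Hence $\phi\ge\gamma\ell^3\Psi$, with equality at the origin, and $\phi(0)-\inf\phi\le1/2$.

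Now let $(u,s)$ be an $(\epsilon,\tau)$-KKT point with $y^T=z_S=0$. There are no bounds, so $\nu=0$ in (1). Put

$$
B_i=\sqrt N\sum_{k\text{ in stage }i}|\beta_k| .
$$

We estimate $\langle\mu,q\rangle$ from above and from below in terms of $\|B\|_e$.

*Upper estimate.* Since $\epsilon=\gamma\ell^2/2$, stationarity in $u$ says that

$$
G=\nabla_y\Psi+\frac1{16\gamma\ell}\sum_k\langle\mu,\xi_k\rangle\nabla_y(\beta_k^2)
$$

has norm at most $1/2$. Whatever the value of $\mu$, we have $\langle G,\kappa_i\rangle=\partial_{a_i}\Psi+\partial_{z_i}\Psi$. The squares of these numbers sum to at most $3/4$, so Lemma 3.1(iii) applies.

Let $h=y-\sum_iz_i\kappa_i$. In stage $i$, its entries are $D_i$, the numbers $w_{i,t}-z_i/\sqrt N$, and $0$. Summing links gives $|D_i|\le B_i$ and $|w_{i,t}-z_i/\sqrt N|\le B_i/\sqrt N$. Thus $\|h\|\le\sqrt2\|B\|_2$, and

$$
\|B\|_e\ge\|D\|_e\ge K^{1/e}. \tag{9}
$$

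Each link takes the same value at $h$ as at $y$. Therefore

$$
\langle G,h\rangle=\sum_iD_i\,\partial_{a_i}\Psi+\frac2{\gamma\ell^3}\langle\mu,q\rangle .
$$

Since $S^{1/3}\le K$, we have $\|B\|_2\le S^{1/2-1/e}\|B\|_e\le K^{1-1/e}\|B\|_e$. Lemma 3.1(iii) now yields

$$
\langle\mu,q\rangle\le C\ell^3K^{1-1/e}\|B\|_e . \tag{10}
$$

*Lower estimate.* Consider one slack variable $\bar s$ and the constraints in which it occurs. Let $\Lambda$ be the sum of their multipliers, and let $\bar q$ be the largest of the corresponding values $|q^j|$. Stationarity in $\bar s$ gives $1/2\le\Lambda\le3/2$, so

$$
\Lambda\bar s\ge\tfrac12\bar q-\tfrac32(\bar q-\bar s)_+ .
$$

Sum this over the slack variables. The values $\bar q$ sum to $\|q\|_p$, and the values $(\bar q-\bar s)_+$ sum to at most $\theta\le\tau$. By the complementarity condition in (1), the sum of the products $\Lambda\bar s$ differs from $\langle\mu,q\rangle$ by at most $\tau$. Hence

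$$
\langle\mu,q\rangle\ge\tfrac12\|q\|_p-\tfrac52\tau . \tag{11}
$$

Hölder's inequality gives $\|B\|_e\le2N^{3/2-1/e}\|\beta\|_e$. By (6),

$$
\|q\|_p\ge\frac{\ell^2}{32}\|\beta\|_e^2\ge\frac{\ell^2}{128}N^{2/e-3}\|B\|_e^2 . \tag{12}
$$

Finally, (5) and (9) give $\tau\le\ell^3K\le\ell^3K^{1-1/e}\|B\|_e$. Combining this with (10)–(12), we get

$$
N^{2/e-3}\|B\|_e\le C\ell K^{1-1/e}.
$$

A second use of (9) proves (8). □

To conceal the constraints we need a standard fact.

**LEMMA 3.3.** *A subspace of $\mathbb R^b$ of codimension at most $k$ contains a vector in $[-1,1]^b$ with at least $b-k$ entries equal to $\pm1$.*

*Proof.* Take an extreme point of the intersection of the subspace with the cube. If more than $k$ of its entries were in $(-1,1)$, the subspace would contain a nonzero vector supported on those entries. We could then move in both directions along that vector, contradicting extremality. □

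We can now prove the first main result.

**THEOREM 3.4.** *There is an absolute constant $c>0$ such that*

$$
\begin{aligned}
\mathcal N_\infty(\epsilon,\tau)&\ge c\,\epsilon^{-7/5}\tau^{-1/5} &&\text{whenever } 0<\epsilon\le\tau\le c\sqrt\epsilon,\\
\mathcal N_1(\epsilon,\tau)&\ge c\,\epsilon^{-7/4} &&\text{whenever } 0<\epsilon\le\tau\le c.
\end{aligned}
$$

*In particular, $\mathcal N_\infty(\epsilon,\epsilon)\ge c\,\epsilon^{-8/5}$ for $\epsilon\le c^2$.*

*Proof.* By (5), inequality (8) has the form $N\ge N_*$. Here $N_*$ is a positive absolute constant times $(\sqrt\epsilon/\tau)^{1/5}$ if $p=\infty$, and times $\epsilon^{-1/4}$ if $p=1$. For small enough $c$ we have $\tau\le\gamma/4$ and $N_*\ge2$. Choose $N=\lfloor N_*/2\rfloor$.

By Lemma 3.2, no point with $y^T=0$ is then an $(\epsilon,\tau)$-KKT point. The number $T=S(N+2)$ has the order claimed. So it suffices to show that every Lagrangian method making at most $T-1$ calls returns a point with $y^T=0$ on some instance of (7).

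We may assume that exactly $T-1$ calls are made. Let $u_t$ and $\mu_t$ be the vectors $u$ and $\lambda_+-\lambda_-$ in call $t$. Let $u_T$ come from the returned point, and set $\mu_T=0$. Once $u_t$ and $\mu_t$ are known, choose a unit vector $v_t$ orthogonal to $u_1,\dots,u_t$ and $v_1,\dots,v_{t-1}$. Then choose $\xi_t$ orthogonal to $\mu_1,\dots,\mu_t$, as follows.

- If $p=\infty$, let $b=4T$. By Lemma 3.3 we can take $\xi_t\in[-1,1]^b$, also orthogonal to $\xi_1,\dots,\xi_{t-1}$, with $\|\xi_t\|^2\ge b/2$. Then (6) follows from $\|\cdot\|_\infty\ge\|\cdot\|/\sqrt b$.
- If $p=1$, let $b=T(T+1)$. Take $\xi_t$ supported on the $t$th block of $T+1$ coordinates, with $\|\xi_t\|_1=1$. Then (6) holds because the supports are disjoint.

We must check that call $t$ can be answered before the later vectors are chosen. For any later choices of this kind, $y^k=0$ at $u_t$ for all $k\ge t$. By Lemma 3.1(ii), the objective and its derivatives there involve only $v_1,\dots,v_t$. For $k>t$ the link $\beta_k$ vanishes at $u_t$, so $\beta_k^2$ contributes to neither $F$ nor $F'$. It does not contribute to the weighted Hessian either, because $\langle\mu_t,\xi_k\rangle=0$.

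All answers are therefore those of the final instance. On that instance the method returns a point with $y^T=0$. □

**REMARK 3.1.** For $p=\infty$ the instance has $O(T)$ variables and constraints. Some growth of $m$ is necessary, since $m$ calls reveal all constraint Hessians at a point, and Algorithm 1 then needs $O(m\epsilon^{-3/2})$ calls when $\tau=\epsilon$.

**REMARK 3.2.** Linear independence without a uniform constant, as assumed in [10], does not help. Introduce $\hat x\in\mathbb R^m$, replace $F$ by $F+\delta\hat x$, and add $\frac12\|\hat x\|^2$ to the objective. All constraint gradients are now independent everywhere.

Assumptions 1 and 2 persist. So does Assumption 3 for small $\delta>0$, because $\inf\phi$ falls by at most $2m\delta^2$. At an $(\epsilon,\tau)$-KKT point, stationarity in $s$ bounds each multiplier by $2$, and hence $\|\hat x\|\le1+2\delta\sqrt m$. For small $\delta$, such a point gives an $(\epsilon,2\tau)$-KKT point of (7). The proof of Theorem 3.4 then applies with $2\tau$ in place of $\tau$.

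## 4 EQUALITY CONSTRAINTS AND THE SQP STOPPING TEST

We now take $p=1$ and $\tau=\epsilon^2$. A shorter construction, with quadratic equality constraints and simple bounds, determines the complexity up to a constant factor.

For $\epsilon\le1/4000$, set

$$
\ell=4000\epsilon,\qquad T=\lfloor\ell^{-2}\rfloor,\qquad b=200T,\qquad \eta=\ell/\sqrt b .
$$

The variables are $u_t,v_t,s_t,s_t'\in\mathbb R^b$ for $t=1,\dots,T$. The box $X$ is given by $\|u_t\|_\infty\le\eta$ and $s_t,s_t'\ge0$. Let $\xi_t\in[-1,1]^b$ have all but at most $2T$ entries equal to $\pm1$. With $z_0=1$, write

$$
U_t=\frac{u_t}\eta,\qquad z_t=\frac{\langle\xi_t,U_t\rangle}{b},\qquad E_t=\frac{v_t}\eta-(z_{t-1}^2+z_t^2)\xi_t .
$$

On $X$ we have $|z_t|\le1$. Consider

$$
\begin{aligned}
\min_{x\in X}\quad&\sum_{t=1}^T\Big(-\tfrac18\langle u_t,v_t\rangle+\langle\mathbf 1,s_t+s_t'\rangle\Big)\\
\text{s.t.}\quad&F_t(x):=\tfrac{\eta^2}4E_t-s_t+s_t'=0,\qquad t=1,\dots,T,
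\end{aligned}\tag{13}
$$

where $\mathbf 1$ is the vector of ones. Each equality contains its own component of the unbounded variable $v$. Thus the gradients of the equalities and of the active bounds are linearly independent at every point of $X$, as required in [10].

**LEMMA 4.1.** *Problem (13) belongs to $\mathcal P_1$. Every $(\epsilon,\epsilon^2)$-KKT point of (13) has $z_T\ge0.9$.*

*Proof.* The gradient of $z_t$ has norm at most $1/\ell$, and these gradients lie in different blocks. So if $\|\lambda\|_\infty\le1$, the Hessian of $\langle\lambda,F\rangle$ has norm at most $(\eta^2b/4)(4/\ell^2)=1$. The Hessian of the objective has norm $1/8$, and all functions are quadratic. Hence Assumption 1 holds. For Assumption 2, add the positive part of $\zeta$ to $s$ and its negative part to $s'$.

On $X$ we have $\|s\|_1+\|s'\|_1+\|F\|_1\ge\frac{\eta^2}4\|E\|_1$ and $|\langle U_t,E_t\rangle|\le\|E_t\|_1$. Therefore

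$$
\phi\ge-\frac{\ell^2}8\sum_t(z_{t-1}^2+z_t^2)z_t\ge-\frac{\ell^2T}4\ge-\frac14 .
$$

Since $\phi(0)\le\ell^2/2\le1/2$, Assumption 3 holds.

Now let $x$ be an $(\epsilon,\epsilon^2)$-KKT point with multipliers $\lambda_t\in\mathbb R^b$. By (1),

$$
\langle\nabla_xL,x'-x\rangle\ge-\epsilon\|x'-x\|-\epsilon^2\qquad\text{for all }x'\in X. \tag{14}
$$

Put $\mu_t=\langle\lambda_t,\xi_t\rangle/b$ and $\mu_{T+1}=z_{T+1}=0$. Differentiation gives

$$
\nabla_{v_t}L=\frac\eta4\Big(\lambda_t-\frac{U_t}2\Big),\qquad \nabla_{u_t}L=-\frac\eta8(\Gamma_t\xi_t+E_t),
$$

where $\Gamma_t=z_{t-1}^2+z_t^2+4z_t(\mu_t+\mu_{t+1})$. The variable $v_t$ is free, so

$$
\|\lambda_t-U_t/2\|\le4\epsilon/\eta=10^{-3}\sqrt b . \tag{15}
$$

In particular $|\mu_t-z_t/2|\le10^{-3}$ for every $t$.

We show by induction that $z_t\ge0.9$. This holds for $t=0$. If $z_{t-1}\ge0.9$, then

$$
\Gamma_t\ge0.81+3z_t^2-2|z_t|-0.008\ge0.4 .
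$$

Let $J$ be the set of indices $j$ with $|\xi_t^j|=1$ and $|\lambda_t^j|\le3/4$. By (15), at most $16\cdot10^{-6}b$ indices violate the second condition. So at most $0.011b$ indices lie outside $J$.

Let $\pi=\sum_{j\in J}(s_t+s_t')^j$. The derivatives of $L$ with respect to these slack variables are $1\mp\lambda_t^j\ge1/4$. Apply (14) to the point obtained by setting them to zero. This gives $\pi/4\le\epsilon\pi+\epsilon^2$, so $\pi\le8\epsilon^2$. Since $\|F\|_1\le\epsilon^2$,

$$
\frac{\eta^2}4\sum_{j\in J}|E_t^j|\le9\epsilon^2 .
$$

Next apply (14) to the point obtained by replacing $u_t^j$ with $\eta\xi_t^j$ for all $j\in J$. This displacement has length at most $2\ell$. Hence

$$
\frac{\eta^2}8\,\Gamma_t\sum_{j\in J}(1-\xi_t^jU_t^j)\le9\epsilon^2+2\epsilon\ell+\epsilon^2\le3\epsilon\ell .
$$

Because $\Gamma_t\ge0.4$ and $24\epsilon/\ell=0.006$, the sum on the left is at most $0.015b$. Consequently

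$$
1-z_t=\frac1b\sum_{j=1}^b(1-\xi_t^jU_t^j)\le0.015+2(0.011)<0.1,
$$

which completes the induction. □

**THEOREM 4.2.** *For $0<\epsilon\le1/4000$,*

$$
\big\lfloor(4000\epsilon)^{-2}\big\rfloor\le\mathcal N_1(\epsilon,\epsilon^2)\le1+24\epsilon^{-2}.
$$

*The upper bound is attained by a method that uses no second derivatives. The lower bound holds already for problems with a quadratic objective, $O(\epsilon^{-4})$ quadratic equality constraints and simple bounds, for which the gradients of the equalities and active bounds are everywhere linearly independent.*

*Proof.* The upper bound is Proposition 2.2 with $k=1$.

For the lower bound, consider a method that makes $T-1$ calls. Regard its returned point as call $T$, with zero multiplier. When call $t$ is made, choose $\xi_t$ orthogonal to the $t$th blocks of $u$ and of $\lambda$ in each of the calls $1,\dots,t$. These are at most $2T$ conditions, so Lemma 3.3 supplies a vector of the required form.

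For any later choices of this kind, call $t$ has $z_k=0$ and $\langle\lambda_k,\xi_k\rangle=0$ for all $k\ge t$. For $k>t$, the term $(z_{k-1}^2+z_k^2)\xi_k$ therefore contributes nothing to the constraint values, the Jacobian or the weighted Hessian. The answer depends only on $\xi_1,\dots,\xi_t$, so the construction is consistent.

The returned point has $z_T=0$. By Lemma 4.1 it is not an $(\epsilon,\epsilon^2)$-KKT point. □

## 5 CONCLUSION

A uniform Mangasarian–Fromovitz condition fixes the exact penalty parameter and gives nonlinear programming the dimension-free first-order rate $\epsilon^{-2}$. For deterministic methods that use Hessians of the Lagrangian, it does not give the dimension-free second-order rate $\epsilon^{-3/2}$. A multiplier estimate can hide the curvature of the constraints that will matter next. In the $\ell_1$ setting, at the accuracy implied by the usual SQP stopping test, these Hessians give no improvement in the worst-case order.

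Two questions are not settled here. For $\tau=\epsilon$ we have no matching upper bounds: our results place the exponent in $[8/5,2]$ for $p=\infty$ and in $[7/4,2]$ for $p=1$. Also, the proofs use determinism in an essential way, because the vectors $\xi_t$ are chosen orthogonal to the earlier multiplier estimates. We do not know whether randomly perturbed estimates can recover the rate $\epsilon^{-3/2}$.

## REFERENCES

1. N. Agarwal, N. Boumal, B. Bullins, and C. Cartis. Adaptive regularization with cubics on manifolds. *Math. Programming*, 188:85–134, 2021.
2. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 184:71–120, 2020.
3. Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Programming*, 185:315–355, 2021.
4. C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. *SIAM J. Optim.*, 21:1721–1739, 2011.
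5. C. Cartis, N. I. M. Gould, and Ph. L. Toint. *Evaluation Complexity of Algorithms for Nonconvex Optimization.* SIAM, Philadelphia, 2022.
6. D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Programming*, 178:503–558, 2019.
7. N. Dimou and M. J. O'Neill. A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization. arXiv:2604.02747, 2026.
8. G. Haeser, H. Liu, and Y. Ye. Optimality condition and complexity analysis for linearly-constrained optimization without differentiability on the boundary. *Math. Programming*, 178:263–299, 2019.
9. O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints. *Math. Oper. Res.*, 49, 2024.
10. C. T. Lawrence and A. L. Tits. Nonlinear equality constraints in feasible sequential quadratic programming. *Optim. Methods Softw.*, 6:265–282, 1996.
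11. D. Q. Mayne and E. Polak. Feasible direction algorithms for optimization problems with equality and inequality constraints. *Math. Programming*, 11:67–80, 1976.
12. Y. Nabou and I. Necoara. Efficiency of higher-order algorithms for minimizing composite functions. *Comput. Optim. Appl.*, 87, 2024.
13. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York, 1983.
14. Yu. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Programming*, 108:177–205, 2006.
15. Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Programming*, 185:1–35, 2021.
16. LUR framework: solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates. arXiv:2612.12556, 2026.
17. The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206, 2026.
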